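# A sharp diffusion threshold for guaranteed optimal control of the bistable reaction-diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the complexity of optimal switched boundary control of the 1D bistable equation $y_t=\sigma y_{xx}+y(1-y)(y-\theta)$, with fixed rational parameters and states in $[0,1]$, changes at a critical diffusion coefficient $\sigma_c$. For $\sigma>\sigma_c$, a control that minimizes the final $L^2$ distance to a target up to $\varepsilon$ can be computed in time polynomial in the input size and quasi-polynomial in $1/\varepsilon$. For $\sigma<\sigma_c$, approximation within an additive constant is NP-hard. This holds with three modes given in binary, a suitable fixed initial and target state, and any sufficiently long fixed switching period. The key step is to prove that time-varying boundary values cannot destroy incremental stability before a steady state becomes unstable. The threshold is the zero of the one-sided Lipschitz constant when $\theta=1/2$, and lies less than 7% below it otherwise.

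## 1 Introduction

### 1.1 Guaranteed optimal control

A *guaranteed* method of optimal control returns a control together with a proved bound on its distance to optimality. Such methods usually replace the state space by a finite set, and then apply dynamic programming [18, 20]. They work best for *incrementally stable* systems, whose solutions under a common input approach each other.

Le Coënt and Fribourg [10] applied this approach to reaction-diffusion equations whose boundary values are switched among finitely many modes. They discretize the domain with $M$ points, and assume that diffusion is strong enough to make the *one-sided Lipschitz (OSL) constant* negative. Their error bound is linear in the horizon. It concerns the discretized system, and the running time is exponential in $M$. Their case study is the bistable equation, whose controllability is analyzed in [19].

This raises a basic question. Is strong diffusion a requirement of one method, or of every efficient method with a guarantee? And how much diffusion is needed? We answer both questions for the bistable equation, with the modes, the switching period and the horizon as inputs.

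### 1.2 Contractivity of reaction-diffusion equations

Negativity of an OSL constant, possibly in a weighted norm, is the standard sufficient condition for contractivity of reaction-diffusion equations [2, 3]. An evident necessary condition is that no steady state be unstable. Conditions of this second kind are not sufficient for general systems, as the counterexamples to Kalman's conjecture illustrate [4]. For monotone parabolic equations, input-to-state stability can be tested on constant inputs [15], but that property does not compare arbitrary pairs of solutions.

We prove that the necessary condition is sufficient for the bistable equation (Theorem 1). This gives the exact threshold $\sigma_c$ of incremental stability under arbitrary switching. The proof constructs a state-dependent contraction metric in the sense of [13]. The idea of adding an auxiliary function to a local growth rate goes back to Leonov (see [12]), and is used by Oeri and Goluskin [17] to bound Lyapunov exponents of ODEs. Our contribution is an explicit auxiliary function that is optimal for the controlled PDE.

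### 1.3 Computational complexity

Above $\sigma_c$, we solve the control problem for the PDE itself in time $\mathrm{poly}(n)\exp(O(\log^3(1/\varepsilon)))$, where $n$ is the input size (Theorem 2). The algorithm combines Theorem 1 and a count of reachable states with three known devices: truncation of the mode history [11], sum-up rounding [8, 21], and pruning of a tree of trajectories [1].

Below $\sigma_c$, approximation within a constant is NP-hard for sufficiently long switching periods (Theorem 3). Many control and reachability problems are known to be hard when the system is part of the input [5, 9]. Here the equation, the initial state, the target and the period are all fixed, and the instance is carried by three modes and the horizon. The combinatorial core is a three-weight, approximate form of the target discounted-sum problem of [6]. To our knowledge, no such threshold was known for this control problem. It is analogous to the transition at the uniqueness threshold in approximate counting [22, 23].

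The paper is organized as follows. Section 2.1 states the problem and Section 2.2 determines $\sigma_c$. Sections 2.3 and 2.4 treat the two sides of the threshold. Section 3 discusses the limits of the results. Three technical proofs are given in appendices.

## 2 Optimal Reachability Control of the Bistable Equation

For $\sigma,L>0$ and $0<\theta<1$, consider
$$
\begin{aligned}
&y_t=\sigma y_{xx}+f(y)\quad\text{on }(0,L),\qquad f(y)=y(1-y)(y-\theta),\\
&y(t,0)=u_0(t),\qquad y(t,L)=u_L(t),\qquad y(0,\cdot)=y_0 .
\end{aligned}\tag{1}
$$
A *control* $u=(u_0,u_L)$ is a piecewise constant function with values in $[0,1]^2$. Let $S$ be the set of measurable functions $[0,L]\to[0,1]$, and let $\|\cdot\|$ be the $L^2$ norm. For $y_0\in S$, the solution $Y^u_{t,y_0}$ exists, is unique, and stays in $S$ by the comparison principle. For every $p\in C^2[0,L]$ vanishing at both ends,
$$
\frac{d}{dt}\int yp=\int\big(\sigma yp''+f(y)p\big)+\sigma\big(u_0p'(0)-u_Lp'(L)\big).\tag{2}
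$$
On $[0,1]$ we have $|f'|\le1$ and $|f''|\le4$. In particular, $y_0\mapsto Y^u_{t,y_0}$ is $e^t$-Lipschitz.

Put $b=\max f'=(1-\theta+\theta^2)/3$. The OSL constant of (1) is $b-\sigma\pi^2/L^2$. It vanishes at
$$\sigma_0=bL^2/\pi^2 .$$
A *steady state* is a solution $y^*\in S$ of $\sigma y''+f(y)=0$. It is *unstable* if the largest Dirichlet eigenvalue $\mu$ of $\sigma\partial_x^2+f'(y^*)$ is positive.

### 2.1 Finite horizon control problems

In all statements about complexity, $\theta,\sigma,L$ are fixed rationals. The initial state $y_0$ and the target $y_f$ are fixed *admissible* functions: they belong to $S$, are Lipschitz, and can be evaluated to $j$ bits in time polynomial in $j$. Positive constants $C,c$ may depend on the fixed data and change from line to line.

**Definition 1.** An *instance* consists of a finite set $U\subset[0,1]^2$ of rational *modes*, a rational period $\tau>0$ and an integer $k\ge1$. Its binary length is denoted by $n$. A *pattern* $\pi\in U^k$ is the control that applies its modes in turn, each for time $\tau$. The cost and the value are
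$$J_k(\pi)=\|Y^\pi_{k\tau,y_0}-y_f\|,\qquad \mathbf v_k=\min_{\pi\in U^k}J_k(\pi).$$

**Definition 2.** An *$\varepsilon$-solution* consists of a number within $\varepsilon$ of $\mathbf v_k$ and a pattern of cost at most $\mathbf v_k+\varepsilon$. The pattern is written as a list of modes with repetition counts.

This is the problem of [10], posed for the PDE rather than for its discretization.

### 2.2 The critical diffusion coefficient

The symmetry $y\mapsto1-y$ allows us to assume $\theta\le1/2$ in this subsection. Put $\bar y=(1+\theta)/3$ and $y=\bar y+\sqrt b\,z$. Then $f(y)=b^{3/2}F(z)$, where
$$F(z)=a+z-z^3,\qquad a=b^{-3/2}f(\bar y)\ge0 .$$
The roots $z_-<z_0<z_+$ of $F$ correspond to $0,\theta,1$. Let $r=-z_-$. Since $F$ has three real roots, $a=r-r^3$ and $b\geq 1/4$, we have
$$
a<\tfrac{2}{3\sqrt3}<0.385,\qquad \tfrac1{\sqrt3}<r\le1,\qquad ar\le\tfrac14,\qquad z_+<1.155,\qquad z_+-z_-\le2. \tag{3}
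$$
Moreover, $F\le0.77$ on $[z_-,z_+]$.

We first construct a neutrally stable steady state $\zeta$, its eigenfunction $\varphi$, and a multiplier $p$.

**Lemma 1.** *There exist $\ell\in[\pi/2,13/8)$, with $\ell=\pi/2$ exactly when $a=0$, and smooth even functions $\zeta,\varphi,p$ on $[-\ell,\ell]$ such that, with $q=1-3\zeta^2$:*

*(a) $\zeta''+F(\zeta)=0$, $\ \zeta(0)\ge0$, and $-0.53\,ax^2\le\zeta\le a/5$;*

*(b) $\varphi''+q\varphi=0$, $\ \varphi>0$ on $(-\ell,\ell)$, $\ \varphi(\pm\ell)=0$, and $\int\varphi^2=1$;*

*(c) $p''+qp=6\zeta\varphi^2$, $\ p(\pm\ell)=p'(\pm\ell)=0$, and $-a\varphi^2\le p\le0$.*

*Proof.* See Appendix 1. □

Because both $p$ and $p'$ vanish at the ends, the control disappears from (2). Hence a single inequality, given next, covers all controls.

**Proposition 1.** *There is $c_1>0$ such that, for every measurable $z:[-\ell,\ell]\to[z_-,z_+]$ and every $w\in H^1_0(-\ell,\ell)$ with $\|w\|=1$,*
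$$
\Phi(z,w):=\int\big(-w'^2+F'(z)w^2+p''z+pF(z)\big)\le-c_1\int(z-\zeta)^2\varphi^2 .
$$

*Proof.* See Appendix 2. □

**Theorem 1.** *Let $\sigma_c=bL^2/(4\ell^2)$. Then $0.93\,\sigma_0<\sigma_c\le\sigma_0$, with equality exactly when $\theta=1/2$.*

*(i) If $\sigma\ge\sigma_c$, no steady state is unstable. For every control $u$, all $y_1,y_2\in S$ and all $t>0$,*
$$\|Y^u_{t,y_1}-Y^u_{t,y_2}\|\le3e^{-\gamma t}\|y_1-y_2\|,\qquad\gamma=0.6\,b\,(\sigma/\sigma_c-1).$$
*If $\sigma=\sigma_c$, the left side is also at most $Ct^{-1/12}$, uniformly in $u,y_1,y_2$.*

*(ii) If $\sigma<\sigma_c$, there is an unstable steady state with $0<y^*<1$ on $[0,L]$.*

*Proof.* The bounds on $\sigma_c$ follow from $\sigma_c/\sigma_0=(\pi/2\ell)^2$ and $(4\pi/13)^2>0.93$. In the variables $bt$ and $\ell(2x/L-1)$, equation (1) becomes
$$z_t=sz_{xx}+F(z)\quad\text{on }(-\ell,\ell),\qquad s=\sigma/\sigma_c .$$

(i) Let $z$ be a controlled solution, and let $w$ solve $w_t=sw_{xx}+F'(z)w$ with zero boundary values. While $w\neq0$, put $\hat w=w/\|w\|$ and
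$$V=\log\|w\|+\frac1s\int pz .$$
By (2) and Lemma 1(c),
$$
\frac{dV}{dt}=\Phi(z,\hat w)-(s-1)\int\hat w_x^2+\Big(1-\frac1s\Big)\int(-p)F(z).
$$
We have $\int\hat w_x^2\ge(\pi/2\ell)^2>0.93$ and $\int(-p)F(z)\le0.385\cdot0.77<0.3$. Also, $\int pz$ varies by at most $2a<\log3$. Proposition 1 therefore gives
$$
\|w(t)\|\le3\exp\Big(-0.6(s-1)t-c_1\int_0^t\!\!\int(z-\zeta)^2\varphi^2\Big)\|w(0)\|.\tag{4}
$$
This excludes unstable steady states.

Now join two initial states by a segment, and let $z^\xi$, $0\le\xi\le1$, be the corresponding solutions under the same control. Applying (4) to $w=\partial_\xi z^\xi$ and integrating in $\xi$ proves the first estimate.

For $s=1$ and $t\ge1$, let $E(\xi)$ be the double integral in (4) for $z^\xi$. The values of $\xi$ with $E(\xi)>\sqrt t$ contribute at most $Ce^{-c_1\sqrt t}$ to the integral of $\|\partial_\xi z^\xi(t)\|$. If there are other values, let $\xi_1,\xi_2$ be the least and the greatest, and put $g=z^{\xi_1}-z^{\xi_2}$. It remains to bound $\|g(t)\|$.

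At some time $t'\le t$ we have $\int g^2\varphi^2\le4/\sqrt t$. Since $|g|\le2$ and $\varphi\ge c(\ell-|x|)$, it follows that $\|g(t')\|^2\le C(d+d^{-2}t^{-1/2})$ for every $d>0$. Take $d=t^{-1/6}$ and use $\|g(t)\|\le3\|g(t')\|$.

(ii) After rescaling $x$, we need an unstable solution of $z''+F(z)=0$ on $[-\ell',\ell']$, where $\ell'=\ell/\sqrt s>\ell$, with values in $(z_-,z_+)$. For $h\in[z_0,\zeta(0)]$, let $\zeta_h$ be the even solution with $\zeta_h(0)=h$. Conservation of energy gives $\zeta_h\le h$. The set of $h$ for which $\zeta_h>z_-$ on $[-\ell',\ell']$ is relatively open and contains $z_0$. If it contains $\zeta(0)$, we conclude by Lemma 1(b) and strict monotonicity of the principal eigenvalue in the domain.

Otherwise, let $h_1$ be the least value outside this set. Then $\zeta_{h_1}\ge z_-$, with equality somewhere. Equality at an interior point would make $\zeta_{h_1}$ constant, so it occurs exactly at $\pm\ell'$. In the original variables we obtain a steady state $y$, positive inside and zero at both ends, with $y\le\bar y+\sqrt b\,a/5<(1+\theta)/2$. Hence
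$$
\int\big(-\sigma y'^2+f'(y)y^2\big)=\int y\big(yf'(y)-f(y)\big)=\int y^3(1+\theta-2y)>0 .
$$
So $\zeta_{h_1}$ is unstable. By continuity, $\zeta_h$ has the required properties for $h$ slightly below $h_1$. □

*Remark 1.* By Theorem 1, $\sigma_c$ is the supremum of the values of $\sigma$ that admit an unstable steady state. It thus does not depend on choices made in Lemma 1. For $\sigma_c<\sigma<\sigma_0$, the equation is incrementally exponentially stable although its OSL constant is positive.

### 2.3 Control synthesis above the threshold

The following estimates hold for every $\sigma>0$.

**Lemma 2.** *Let $y_0$ be admissible, $T\ge1$, $0<t\le T$ and $0<\eta<1/2$.*

*(a) If $|\int_0^{t'}(u-\tilde u)|\le\eta$ for all $t'\le t$, then $\|Y^u_{t,y_0}-Y^{\tilde u}_{t,y_0}\|\le Ce^T\eta^{1/4}$.*

*(b) Given rational $t$ and a control with rational values and switching times, one can compute a finite sine sum within $\eta$ of $Y^u_{t,y_0}$, in time polynomial in $e^T/\eta$ and in the length of these data.*

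*(c) For each $t$, a family of states $Y^u_{t,y_0}$ at mutual distances at least $\eta$ has at most $\exp(C\log^3(1/\eta))$ members.*

*Proof.* See Appendix 3. □

**Theorem 2.** *Let $y_0,y_f$ be admissible and $0<\varepsilon<1/2$. If $\sigma>\sigma_c$, an $\varepsilon$-solution of any instance can be computed in time*
$$\mathrm{poly}(n)\,\exp\big(C\log^3(1/\varepsilon)\big).$$
*If, in addition, $\tau$ and $|U|$ are fixed, time $\mathrm{poly}(n,1/\varepsilon)$ suffices. If $\sigma=\sigma_c$, time $\mathrm{poly}(n)\exp(\mathrm{poly}(1/\varepsilon))$ suffices.*

*Proof.* By Theorem 1, there is an integer $T_0\ge1$ after which any two solutions with the same control are within $\varepsilon/10$. We can take $T_0=O(\log(1/\varepsilon))$ if $\sigma>\sigma_c$, and $T_0=O(\varepsilon^{-12})$ if $\sigma=\sigma_c$.

*Shortening the horizon.* If $k\tau>T_0$, restart the equation from $y_0$ at time $k\tau-T_0$. Every cost changes by at most $\varepsilon/10$, and the earlier modes can all be set to one element of $U$. We thus work on a window of length at most $T_0$. For $\sigma>\sigma_c$ and fixed $\tau,|U|$, this window carries only $\mathrm{poly}(1/\varepsilon)$ patterns. Evaluating them all by Lemma 2(b) proves the second assertion.

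*Reducing the number of modes and switches.* Let $\eta$ be a power of two of order $c(\varepsilon e^{-T_0})^4$, with $c$ small. Keep one mode in each occupied cell of a square grid of side $\eta/T_0$. This leaves $m\le(T_0/\eta+1)^2$ modes, and changes the primitive of a control by $O(\eta)$.

Put $h=\eta/m$. If $\tau\ge h$, the *blocks* are the periods, intersected with the window. If $\tau<h$, group the periods into blocks of length between $h$ and $2h$, allowing shorter blocks at the ends. There are $N\le T_0/h+2$ blocks.

In the second case, any pattern can be rounded to one that is constant on blocks. On each block, choose the mode with the largest deficit. The deficit of a mode is its time of use in the given pattern up to the end of the block, minus the time already assigned to it. The largest deficit is nonnegative before each assignment. By induction, after each assignment the deficits are at least $-2h$ and sum to zero. Their absolute values therefore sum to at most $4mh$, so the two primitives differ by $O(\eta)$.

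By Lemma 2(a), these restrictions increase the optimal cost by at most $\varepsilon/10$.

*Pruning.* Let $\eta'$ be the largest power of two below $\varepsilon e^{-T_0}/(50N)$. Build prefixes of patterns one block at a time. At each level, extend every retained prefix by each of the $m$ modes, and approximate the resulting states within $\eta'$ by Lemma 2(b). Retain a maximal subfamily whose approximations are mutually at least $3\eta'$ apart.

The retained true states are at least $\eta'$ apart. By Lemma 2(c), there are at most $\exp(C\log^3(1/\eta'))$ of them. Every discarded state is within $5\eta'$ of a retained one. Replacing the prefixes of a pattern successively by retained prefixes moves its final state by at most $5N\eta'e^{T_0}\le\varepsilon/10$.

Finally, evaluate the costs at the last level within $\varepsilon/10$, and return the least one with its pattern. The errors add up to less than $\varepsilon$. Since $\log(1/\eta')=O(T_0+\log(1/\varepsilon))$, the time bounds follow. □

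### 2.4 Hardness below the threshold

Near an unstable steady state, the component of the solution along the principal eigenfunction is, to first order, a multiple of a discounted sum of the modes. We first encode an NP-complete problem in such a sum.

An instance of *set splitting* is a nonempty list of three-element subsets $\Gamma_1,\dots,\Gamma_M$ of $\{1,\dots,I\}$. A *splitting* is a vector $x\in\{0,1\}^I$ with $\sum_{i\in\Gamma_l}x_i\in\{1,2\}$ for every $l$. Deciding whether one exists is NP-complete [14].

**Lemma 3.** *Fix $0<\rho<1/2$. From an instance of set splitting, one can compute in polynomial time a polynomially bounded integer $N$ and two polynomials in $\rho$, denoted $X$ and $P$, with degrees at most $N$ and coefficients in $\{-1,0,1\}$. They satisfy $\rho^N\le P<1$ and, with $D=\{0,1,1-P\}$:*

*(a) if a splitting exists, then $\sum_{j\ge0}e_j\rho^j=X$ for some sequence $(e_j)$ in $D$;*

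*(b) if a sequence in $D$ satisfies $|\sum_{j\ge0}e_j\rho^j-X|<\rho^N$, then a splitting can be read from $e_0,\dots,e_N$.*

*Proof.* Put $g=(1-2\rho)/2$. Fix an integer $G$ so large that
$$
4\rho^G<g,\qquad 1-\frac{2\rho}{1-\rho^G}\ge g,\qquad 1-\frac{\rho}{1-\rho}-\frac{\rho^G}{1-\rho^G}\ge g .
$$
Suppose that $\beta_j\in\{0,1\}$ and $c_j\in\{-1,0,1,2\}$, with $c_j=0$ unless $G$ divides $j$. If the two sequences first differ at $j_0$, then
$$
\Big|\sum_j(\beta_j-c_j)\rho^j\Big|\ge g\rho^{j_0}.\tag{5}
$$
Indeed, if $\beta_{j_0}>c_{j_0}$, the second condition on $G$ bounds the tail. If $\beta_{j_0}<c_{j_0}$, then $G$ divides $j_0$, and the third condition does.

Let $s_i=G(i+2Ii^2)$. The differences $s_{i'}-s_i$, for $i'\ne i$, are distinct, since such a difference determines $i'-i$ and then $i'+i$. Put
$$R=3Ms_I+2G,\qquad t_l=R+3ls_I,\qquad N=2R,$$
$$
X=\sum_i\rho^{s_i}-\sum_l\rho^{t_l},\qquad P=\sum_l\sum_{i\in\Gamma_l}\rho^{t_l-s_i}.
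$$
The exponents in $P$ are distinct and exceed $R$, so $P<\rho^R$. Likewise $\sum_l\rho^{t_l}<\rho^R$.

For $x\in\{0,1\}^I$, expand $X+P\sum_ix_i\rho^{s_i}=\sum_jc_j(x)\rho^j$. The only possibly nonzero coefficients are
$$
c_{s_i}=1,\qquad c_{t_l}=\sum_{i\in\Gamma_l}x_i-1,\qquad c_{t_l-s_i+s_{i'}}=x_{i'}\quad(i\in\Gamma_l,\ i'\ne i).
$$
All these positions are distinct multiples of $G$.

(a) If $x$ is a splitting, every $c_j(x)$ is $0$ or $1$. Take $e_{s_i}=1-x_iP$, and $e_j=c_j(x)$ at the other positions.

(b) Write $e_j=\beta_j-\xi_jP$ with $\beta_j,\xi_j\in\{0,1\}$ and $\xi_j\le\beta_j$. Then
$$\Big|\sum_j\beta_j\rho^j-\sum_i\rho^{s_i}\Big|\le4\rho^R<g\rho^{R-G}.$$
By (5), for $j\le R-G$ both $\beta_j$ and $\xi_j$ vanish outside the positions $s_i$. Put $x_i=\xi_{s_i}$. Then
$$
\Big|\sum_j(\beta_j-c_j(x))\rho^j\Big|\le\rho^{2R}+P\sum_{j>R-G}\rho^j\le2\rho^{2R-G}<g\rho^{t_M},
$$
because $t_M=2R-2G$. By (5), $c_{t_l}(x)=\beta_{t_l}\in\{0,1\}$ for every $l$. Thus $x$ is a splitting. □

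**Theorem 3.** *Let $\sigma<\sigma_c$. There exist an admissible steady state $y^*$, with principal eigenvalue $\mu>0$, and a constant $\varepsilon_0>0$ with the following property. Take $y_0=y_f=y^*$ and fix any rational $\tau>(\log2)/\mu$. Then, for some $c>0$, it is NP-hard to distinguish*
$$\mathbf v_k\le\min(\varepsilon_0,e^{-ck})\qquad\text{from}\qquad \mathbf v_k\ge3\varepsilon_0,$$
*given three modes in binary and $k$ in unary. Finding a pattern of cost at most $\mathbf v_k+\varepsilon_0$ is also NP-hard. If $\sigma<\theta(1-\theta)L^2/\pi^2$, one can take $y^*\equiv\theta$.*

*Proof.* Take $y^*$ from Theorem 1(ii), or $y^*\equiv\theta$ in the last case. By continuous dependence, we may assume that its value and derivative at $0$ are rational. On a fixed compact interval, solutions of polynomial ODEs can be computed to $j$ bits in time polynomial in $j$, using a fixed number of Taylor steps [16]. Hence $y^*$ is admissible. The eigenvalue $\mu$ is a simple zero of the Sturm–Liouville shooting function, so it too is computable in polynomial time, by bisection.

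Let $\mathcal A=\sigma\partial_x^2+f'(y^*)$. Let $\mu_2$ be its second Dirichlet eigenvalue, and $\phi>0$ its normalized principal eigenfunction. Fix
$$\max(\mu/2,\mu_2)<\nu<\nu'<\mu .$$
The deviation $v=y-y^*$ solves $v_t=\mathcal Av+\mathcal R(x,v)$, where $|\mathcal R|\le2v^2$.

*Step 1: a barrier.* Put $\chi=\phi+\kappa\phi^2-\eta$. For $0\le\lambda\le\nu'$,
$$
(\mathcal A-\lambda)\chi=(\mu-\lambda)\phi+\kappa\big(2\sigma\phi'^2+(2\mu-\lambda-f'(y^*))\phi^2\big)-\eta\,(f'(y^*)-\lambda).
$$
Since $\phi'\ne0$ at the ends, we can choose first $\kappa>0$ and then $\eta>0$ so small that this expression is at least some $c_0>0$ on $[0,L]$. We also require that $\kappa\phi\le1$, and that the positive part $\chi_+$ be nonzero.

Choose $\alpha_0>0$ with $2\alpha_0\|\chi\|_\infty^2\le c_0$ and $y^*\pm\alpha_0\chi\in S$. Whenever $0<\alpha(t)\le\alpha_0$ and $0\le\alpha'\le\nu'\alpha$, the function $\alpha\chi$ is a subsolution of the equation for $v$, and $-\alpha\chi$ is a supersolution. Set
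$$\varepsilon_0=\alpha_0\|\chi_+\|/3 .$$

*Step 2: the instance.* Apply Lemma 3 with $\rho=e^{-\mu\tau}<1/2$. Let $\delta=2^{-K}$, where $K$ is a large constant multiple of $N$, chosen last. Fix a rational $\omega$ with $\nu\omega\tau<\log2<\nu'\omega\tau$, and put $k=\lceil\omega K\rceil$ and $T=k\tau$. For large $K$,
$$
\delta e^{\nu T}\le e^{-cK},\qquad\delta e^{\nu'T}\ge e^{cK}.\tag{6}
$$
The three modes are rational approximations, within $\delta^2$, of
$$
\big(y^*(0),y^*(L)\big)+\delta\,\big(e-(1-\rho)X\big)(1,1),\qquad e\in D .
$$
They are distinct, lie in $[0,1]^2$, and are computable in polynomial time.

*Step 3: linearization.* Identify a pattern with the first $k$ terms of a sequence $(e_j)$ in $D$. Put $d_j=e_j-(1-\rho)X$, so that $|d_j|\le2$, and
$$\Delta=\sum_{j\ge0}d_j\rho^j=\sum_{j\ge0}e_j\rho^j-X .$$
Let $w$ solve $w_t=\mathcal Aw$, $w(0)=0$, with both boundary values equal to $d_j$ on $[j\tau,(j+1)\tau)$. On that interval,
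$$\frac{d}{dt}\langle w,\phi\rangle=\mu\langle w,\phi\rangle+\sigma\big(\phi'(0)-\phi'(L)\big)d_j .$$
Hence, for a constant $c_2>0$,
$$\langle w(i\tau),\phi\rangle=c_2\rho^{-i}\sum_{j<i}d_j\rho^j=c_2\Delta e^{\mu i\tau}+O(1).$$

By the maximum principle, $w(i\tau)=\sum_{j<i}e^{(i-1-j)\tau\mathcal A}g_j$ with uniformly bounded functions $g_j$. Moreover,
$$\|e^{t\mathcal A}g-e^{\mu t}\langle g,\phi\rangle\phi\|_\infty\le Ce^{\mu_2t}\|g\|_\infty ,$$
by the maximum principle for $t\le1$ and the eigenfunction expansion for $t\ge1$. It follows that
$$
\|w(i\tau)-c_2\Delta e^{\mu i\tau}\phi\|_\infty\le Ce^{\nu i\tau}.\tag{7}
$$
The same representation bounds the linear response to the rounding of the modes by $C\delta^2e^{\mu t}$. Duhamel's formula then gives
$$
\|v(t)-\delta w(t)\|_\infty\le C\delta^2e^{\mu t}+C\int_0^te^{\mu(t-t')}\|v(t')\|_\infty^2\,dt'.\tag{8}
$$

*Step 4: if $\Delta=0$, the cost is small.* By (7) and the maximum principle, $\|w(t)\|_\infty\le C_1e^{\nu t}$ for all $t$. As long as $\|v(t)\|_\infty\le(C_1+1)\delta e^{\nu t}$, the right side of (8) is at most $C\delta^2e^{2\nu t}$, because $2\nu>\mu$. By (6), this is at most $\delta e^{\nu t}/2$ on $[0,T]$ for large $K$. The bound on $v$ therefore persists up to $T$, and the cost is at most $Ce^{-cK}$.

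*Step 5: if $|\Delta|\ge\rho^N$, the cost is large.* Let $t_1=C_2N\tau$, where $C_2$ is an integer, and put $H=c_2\delta\Delta e^{\mu t_1}$. Since $\nu<\mu$, a large constant $C_2$ makes $|H|/(\delta e^{\nu t_1})$ exceed any prescribed constant.

The maximum principle gives $\|v(t)\|_\infty\le3\delta e^t$. So, once $C_2$ is fixed and $K/N$ is large, the right side of (8) at $t_1$ is at most $\delta$. We then also have $t_1<T$ and $|H|\le2\alpha_0$. With (7), we can thus arrange that
$$
\|v(t_1)-H\phi\|_\infty\le\eta|H|/2,\qquad\eta|H|\ge6\delta .
$$

Suppose that $H>0$, and put
$$\alpha(t)=\min\big(\alpha_0,\tfrac H2e^{\nu'(t-t_1)}\big).$$
Since $\chi\le2\phi-\eta$, we have $v(t_1)\ge\alpha(t_1)\chi$. At the boundary, $\alpha\chi=-\eta\alpha\le-3\delta\le v$, whichever modes are used. By comparison, $v\ge\alpha\chi$ on $[t_1,T]$. By (6), $\alpha(T)=\alpha_0$ when $K/N$ is large. Hence $\|v(T)\|\ge\alpha_0\|\chi_+\|=3\varepsilon_0$. For $H<0$, use $-\alpha\chi$.

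*Step 6: conclusion.* If a splitting exists, Lemma 3(a) and Step 4 give $\mathbf v_k\le\min(\varepsilon_0,e^{-ck})$. Conversely, by Step 5 and Lemma 3(b), every pattern of cost below $3\varepsilon_0$ yields a splitting, which can be read off (as $k>N$) and checked in polynomial time. This proves both hardness claims. □

Theorems 1–3 give the following dichotomy.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\theta,\sigma,L$ be rational. The following are equivalent:*

1. *$\sigma\ge\sigma_c$.*
2. *No steady state of (1) is unstable.*
3. *For all admissible $y_0,y_f$ and every fixed $\varepsilon>0$, an $\varepsilon$-solution can be computed in time polynomial in the length of $(U,\tau,k)$.*

*Example 1.* The case study of [10] has $\theta=0.3$, $L=4$ and target $y_f\equiv0.3$. Theorem 1 gives $0.397<\sigma_c<0.427$. Both values used there, $\sigma=1$ and $\sigma=0.5$, fall under Theorem 2.

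Now take $\sigma=0.1$, $\tau=5$ and $y_0\equiv0.3$. Then $\mu=0.21-\pi^2/160$ and $\mu\tau>0.74>\log2$. Approximating the value within some constant is NP-hard with three modes, even though the system starts on its target.

## 3 Final Remarks

For the 1D bistable equation, incremental stability under switching and the absence of unstable steady states hold for the same diffusion coefficients. Unless $\mathrm P=\mathrm{NP}$, so does efficient guaranteed control. The negativity hypothesis of [10] is thus close to necessary: no method that handles all instances in polynomial time at every fixed tolerance can lower the required diffusion by 7%.

Theorem 3 uses modes that are exponentially close to each other, and an expansion factor $e^{\mu\tau}$ larger than $2$. The reduction needs the latter condition, because for $\rho\ge1/2$ the sums $\sum\beta_j\rho^j$ with $\beta_j\in\{0,1\}$ already fill an interval. We leave open the complexity below $\sigma_c$ for a fixed short period, or for a fixed set of modes.

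The constants in Theorem 2 have not been optimized, and we make no claim about practical running times. Proposition 1 uses the cubic form of $f$ and the one-dimensional domain. We do not know whether Theorem 1 extends to other bistable nonlinearities or to 2D domains.

## Appendix 1: Proof of Lemma 1

If $a=0$, take $\ell=\pi/2$, $\zeta=p=0$ and $\varphi=\sqrt{2/\pi}\cos x$. Assume now that $a>0$, and put $\ell_1=13/8$. For $h\in[0,a/5]$, let $\zeta,\psi$ be the even solutions of
$$\zeta''+F(\zeta)=0,\quad\zeta(0)=h,\qquad\psi''+q\psi=0,\quad\psi(0)=1 .$$

*Bounds on $\zeta$.* Since $F(h)>0$, conservation of energy gives $\zeta\le h$. As long as $\zeta\ge-1/\sqrt3$, we have $F(\zeta)\le F(h)\le a+h$. So, for $|x|\le\ell_1$,
$$
\zeta\ge h-(a+h)x^2/2\ge-0.53\,ax^2>-0.54 .\tag{9}
$$
Since $0.54<1/\sqrt3$, this holds on all of $[-\ell_1,\ell_1]$, and $0<q\le1$ there. The derivative $\zeta'$ solves the same linear equation as $\psi$. By Sturm comparison it has no zero in $(0,\ell_1]$, so $\zeta$ decreases on this interval.

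*The first zero of $\psi$.* The mean of $x^4$ on $[-\ell_1,\ell_1]$ for the weight $\cos^2(\pi x/2\ell_1)$ is
$$\ell_1^4\big(\tfrac15-4\pi^{-2}+24\pi^{-4}\big)<0.29 .$$
By (3) and (9),
$$3\zeta^2\le\tfrac49(0.04+0.281x^4)\le 0.018+0.125x^4.\tag{10}$$
The Rayleigh quotient of $-\partial_x^2-q$ at $\cos(\pi x/2\ell_1)$ is therefore below $0.935+0.055-1<0$. Hence $\psi$ has a first positive zero $\ell<\ell_1$. This zero is simple, so it depends continuously on $h$. Since $q\le1$ and $q\not\equiv1$, we have $\ell>\pi/2$.

The Wronskian $\psi'\sin(\ell-x)+\psi\cos(\ell-x)$ has derivative $(1-q)\psi\sin(\ell-x)\ge0$ on $[0,\ell]$, and vanishes at $\ell$. Consequently,
$$
\psi(x)/\sin(\ell-x)\ \text{ is nonincreasing on }[0,\ell).\tag{11}
$$

*Choice of $h$.* The integral $\int_0^\ell\zeta\psi^3$ is negative for $h=0$. For $h=a/5$, (9) gives $\zeta\ge\frac a5(1-3x^2)$.

By (11), the mean of $x^2$ on $[0,\ell]$ for the weight $\psi^3$ is at most its mean for the weight $\sin^3(\ell-x)$. The latter weight equals $\cos^3(x-d)$, where $d=\ell-\pi/2<0.055$. Restricting it to $[d,\ell]$ increases the mean. The mean of $\xi^2$ for the weight $\cos^3\xi$ on $[0,\pi/2]$ is $\pi^2/4-20/9<1/4$. By Minkowski's inequality, the first mean is thus at most $(0.5+0.055)^2<1/3$.

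So the integral is positive for $h=a/5$. We choose $h$ such that
$$
\int_0^\ell\zeta\psi^3=0,\tag{12}
$$
and normalize $\psi$ to obtain $\varphi$. This proves (a) and (b).

*The multiplier.* Solve $p''+qp=6\zeta\varphi^2$ with $p(\ell)=p'(\ell)=0$. By (12),
$$
(\varphi p'-p\varphi')(x)=-6\int_x^\ell\zeta\varphi^3=6\int_0^x\zeta\varphi^3 .
$$
At $x=0$ this gives $p'(0)=0$, so $p$ is even. The right side is nonnegative on $[0,\ell]$, by (12) and because $\zeta$ decreases. Thus $p/\varphi$ is nondecreasing there. It tends to $0$ at $\ell$, so $p\le0$.

As $q>0$, it follows that $p''\ge6\zeta\varphi^2\ge-3.18\,ax^2\varphi^2$. Fix $x\in[0,\ell)$ and put $t=\ell-x$. For $x\le\xi\le\ell$, (11) and $\ell_1/\sin\ell_1<1.63$ give $\varphi(\xi)/\varphi(x)\le1.63(\ell-\xi)/t$. Integrating twice from $\ell$, we obtain
$$
\frac{-p(x)}{\varphi(x)^2}\le\frac{3.18\cdot1.63^2\,a}{t^2}\int_x^\ell(\xi-x)\,\xi^2(\ell-\xi)^2\,d\xi
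=3.18\cdot1.63^2\,a\;\frac{t^2(5x^2+4xt+t^2)}{60}.
$$
The last numerator is at most $(x+t)^4<6.98$. So the right side is less than $a$, which proves (c). □

## Appendix 2: Proof of Proposition 1

Replacing $w$ by $|w|$, assume $w\ge0$. Put
$$
h=z-\zeta,\qquad v=w-\varphi,\qquad\alpha=\int w\varphi\in[0,1],\qquad Q=\int(w'^2-qw^2).
$$
By Lemma 1(b), $Q$ also equals $\int(v'^2-qv^2)$. The second Dirichlet eigenvalue of $-\partial_x^2-q$ is at least $(\pi/\ell)^2-1>2.73$. Hence
$$
Q\ge2.73(1-\alpha^2),\qquad\|v\|^2=2(1-\alpha).\tag{13}
$$
For $g\in H^1_0$ and $x\ge0$, we have $g(x)^2\le(\ell-x)\int_0^\ell g'^2$, and similarly for $x\le0$. Therefore, for $g=v$ and for $g=w$,
$$
\int x^4g^2\le\frac{\ell^6}{30}\int g'^2\le0.614\,(Q+\|g\|^2).\tag{14}
$$

Let $\kappa_0=-p/\varphi^2\in[0,a]$ and $\kappa=\kappa_0(z+2\zeta)$. Since $\zeta\le0.077$, (3) shows that $\kappa$ is bounded and that $\kappa\le0.504$. We have
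$$F(z)=F(\zeta)+qh-h^2(z+2\zeta),\qquad F'(z)=q-(6\zeta h+3h^2).$$
Integration by parts gives $\int(p''\zeta+pF(\zeta))=0$. With Lemma 1(c), we obtain
$$
\Phi=-Q+\int(A\varphi^2-Bw^2),\qquad A=6\zeta h+\kappa h^2,\quad B=6\zeta h+3h^2.\tag{15}
$$

**Case 1: $\alpha\ge0.63$.** Direct expansion gives
$$
A\varphi^2-Bw^2=Wv^2-\frac{Z^2}{3-\kappa},
$$
where
$$
W=6\zeta(z+\zeta)+\frac{3\kappa}{3-\kappa}(z+\zeta)^2,\qquad Z=(3-\kappa)h\varphi+3(z+\zeta)v .
$$
If $\kappa>0$, then $-0.077\le z+\zeta\le1.232$. So the second term of $W$ is always at most $0.92$. There are three possibilities.

- If $\zeta\ge0$, the first term is at most $6\cdot0.077\cdot1.232<0.57$.
- If $\zeta<0\le z+\zeta$, the first term is nonpositive.
- If $\zeta<0$ and $z+\zeta<0$, then $\kappa\le0$. By (3) and Lemma 1(a),
$$W\le6r|\zeta|+6\zeta^2\le0.795x^2+0.25x^4\le1.5+0.356x^4 .$$

Thus $W\le1.5+0.356x^4$ everywhere. By (13), $\|v\|^2\le2Q/(2.73\cdot1.63)\le0.45Q$. Then (14) gives
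$$\int Wv^2\le1.72\|v\|^2+0.22Q\le0.994Q .$$
Hence $\Phi\le-0.006Q-c\int Z^2$. By the definition of $Z$,
$$\int h^2\varphi^2\le C\int(Z^2+v^2)\le C\Big(\int Z^2+Q\Big),$$
and the claim follows.

**Case 2: $\alpha<0.63$.** Now (13) gives $Q\ge1.64$. We claim that $A\le1.37$ everywhere.

- If $\zeta\ge0$, then $6\zeta h\le0.54$. Also $\kappa>0$ implies $|h|\le1.155$, so $\kappa h^2\le0.68$.
- If $\zeta<0\le h$, then $A\le\kappa h^2=\kappa_0(z^3-3\zeta^2z+2\zeta^3)$. This is positive only if $z>0$, and is then at most $az_+^3<0.6$.
- If $\zeta<0$ and $h<0$, then $\kappa\le0$ and $A\le6|\zeta|(r-|\zeta|)$. Put $\xi=r|\zeta|\le0.53\,\ell^2/4<0.35$. Since $r\le1$, we get $A\le6(\xi-\xi^2)\le1.365$.

Moreover, $-B=3\zeta^2-3z^2\le3\zeta^2$. By (10), (14) and (15),
$$\Phi\le-Q+1.37+0.018+0.077(Q+1)\le-0.04 .$$
Since $\int h^2\varphi^2\le4$, the claim follows. □

## Appendix 3: Proof of Lemma 2

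We use the sine basis of $L^2(0,L)$, in which $-\sigma\partial_x^2$ has eigenvalues $\lambda_j=\sigma(j\pi/L)^2$.

(a) Let $w$ solve $w_t=\sigma w_{xx}$ with zero initial state and boundary values $u-\tilde u$. As in (2), its coefficients satisfy
$$w_j'=-\lambda_jw_j+j\,B_j(u-\tilde u),$$
with uniformly bounded linear forms $B_j$. Direct integration gives $|w_j|\le C/j$, and integration by parts in time gives $|w_j|\le Cj\eta$. Splitting the sum at $j=\eta^{-1/2}$, we get $\|w\|\le C\eta^{1/4}$. By Duhamel's formula, the distance $d$ between the two solutions satisfies $d(t')\le C\eta^{1/4}+\int_0^{t'}d$. Gronwall's lemma concludes.

(b) Since $y_0$ is Lipschitz, (2) likewise shows that the coefficients of $y$ are $O(1/j)$, uniformly in time. Truncating them at index $J$ therefore costs $O(J^{-1/2})$ in $L^2$. Extend $f$ by zero outside $[0,1]$, so that it remains $1$-Lipschitz. By Gronwall's lemma, the Galerkin system for the first $J$ coefficients has error at most $Ce^TJ^{-1/2}$.

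Integrate this system by the explicit Euler scheme, with steps of length at most $\Delta t\le1/\lambda_J$ and with the switching times among the grid points. A step of length $h$ is $(1+h)$-Lipschitz and has local error $\mathrm{poly}(J)h^2$. The total error is at most $e^T\mathrm{poly}(J)\Delta t$. It thus suffices to take $J$ and $1/\Delta t$ polynomial in $e^T/\eta$, and to perform the quadratures and roundings to inverse polynomial accuracy.

(c) We first prove a uniform version of the classical interior analyticity in $x$ (cf. [7]). Fix $(t,x)$ and put $d=\min(x,L-x,\sqrt t,1)$. The function $Z(t',x')=y(t+d^2t',x+dx')$ solves $Z_{t'}=\sigma Z_{x'x'}+d^2f(Z)$ on $\mathcal Q_1$, where $\mathcal Q_R=(-R^2,0]\times(-R,R)$. We claim that, for a constant $A\ge1$ and all $0<R<1$,
$$
\sup_{\mathcal Q_R}|\partial_{x'}^jZ|\le M_j(1-R)^{-j},\qquad M_j=\frac{A^jj!}{(j+1)^2}.\tag{16}
$$

This holds for $j=0$. Suppose that it holds up to $j$. Since $\sum_i\binom jiM_iM_{j-i}\le CM_j$, Leibniz's rule bounds $\partial_{x'}^jf(Z)$ by $CM_j(1-R)^{-j}$, with $C$ independent of $A$.

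The interior gradient estimate for the heat equation states that, at the top center of a parabolic cylinder of radius $\varrho$,
$$|g_x|\le C\big(\varrho^{-1}\sup|g|+\varrho\sup|g_t-\sigma g_{xx}|\big).$$
Apply it to $g=\partial_{x'}^jZ$ at the points of $\mathcal Q_R$, with $\varrho=(1-R)/(j+2)$. The cylinders lie in $\mathcal Q_{R+\varrho}$, and $(1-R-\varrho)^{-j}\le e(1-R)^{-j}$. This bounds $\partial_{x'}^{j+1}Z$ by $C(j+2)M_j(1-R)^{-j-1}$. Since $M_{j+1}\ge A(j+2)M_j/8$, (16) follows for $A$ large.

Put $H=\log(1/\eta)$. By (16), on the interval of radius $d/(4A)$ around $x$, the state is within $c\eta$ of its Taylor polynomial of degree $O(H)$. In the variable scaled to this interval, the coefficients are bounded by $1$. Rounding them describes the state on the interval, up to $2c\eta$, with $O(H^2)$ bits.

Let $\bar t=\min(t,1)$. The points whose distance to $\{0,L\}$ lies between $c\eta^2$ and $CH\sqrt{\bar t}$ are covered by $O(H)$ such intervals, chosen independently of the control. Their lengths grow geometrically up to distance $\sqrt{\bar t}$, and are constant beyond it.

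The points closer to the ends contribute at most $2c\eta^2$ to a squared distance. For $C$ large, points farther from the ends exist only if $t<1$. In that case, by the maximum principle, two solutions starting from $y_0$ differ at time $t'\le t$ by at most
$$
e^{(1+\sigma/t)t'}\big(e^{-x/\sqrt t}+e^{-(L-x)/\sqrt t}\big).
$$
At the farther points this is at most $c\eta$.

We have thus assigned to each state a code of $O(H^3)$ bits. For $c$ small, two states with the same code are less than $\eta$ apart. This proves (c). □
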